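\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\bA{\boldsymbol{A}}
\def\bQ{\boldsymbol{Q}}
\def\bX{\boldsymbol{X}}
\def\bTheta{\boldsymbol{\Theta}}
\def\cA{\mathcal{A}}
\def\cG{\mathcal{G}}
\def\cJ{\mathcal{J}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cT{\mathcal{T}}
\def\cZ{\mathcal{Z}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\newcommand{\proofof}[1]{\par\bigskip\noindent\textbf{\underline{Proof of Equation \eqref{#1}}}\par\nopagebreak\smallskip}

\title{A short proof of the optimality of variational inference\\ for the stochastic block model with missing links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field variational inference is a standard way to fit a stochastic block model. Gaucher and Klopp proved that, when links are missing at random, it selects the same communities as maximum likelihood and estimates the connection probabilities at the minimax rate. Their proof builds on the asymptotic theory of the block model likelihood and on a risk bound for the maximum likelihood estimator. We give a self-contained proof of about two pages which needs neither. Its main step is to compute the expected square root of a likelihood ratio. The same argument covers dense and sparse networks, with or without missing links, under weaker assumptions.
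\end{abstract}

\section{Introduction}

The likelihood of a stochastic block model is a sum over exponentially many labelings of the nodes, and in practice it is often replaced by its mean-field lower bound. The resulting parameter estimates are consistent \cite{Celisse} and asymptotically normal \cite{BCCZ}. The method was adapted to partially observed networks in \cite{Tabouy}, and its asymptotic theory in \cite{MT}. A second line of work has identified the minimax rates for estimating the matrix of connection probabilities in dense \cite{GLZ}, sparse \cite{KTV} and partially observed \cite{GLMZ} networks. Gaucher and Klopp \cite{GK} connected the two subjects. They showed that these rates are attained by rounding the variational distribution and averaging the observations over the resulting blocks.

Their proof has substantial prerequisites. For missing links, it uses six results of Mariadassou and Tabouy \cite{MT}, namely Propositions 6.5, 6.7, 6.8, 6.10 and 6.11 and Equation (B.1). These control the fluctuations of the profile likelihood, and treat separately the labelings that are far from, close to, and equivalent to the true one. The proof also uses the absence of symmetries in the fitted parameters, and the risk bound of \cite{GKmle} for a restricted maximum likelihood estimator. For sparse networks there is a second argument, based on \cite{BickelChen,BCCZ}.

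Later work has obtained sharp recovery thresholds for fully observed networks. Cerqueira and Leonardi \cite{CL} treat maximum likelihood, by proving weak consistency and then carrying out a local analysis. Liu, Wang and Yue \cite{LWY} treat the output of a spectrally initialized variational EM algorithm, by a contraction argument. These results do not concern missing links or the maximizer of the variational objective, and we know of no earlier proof of the theorems of \cite{GK} other than the original one.

\subsection{Contribution and outline}

We prove the main theorem of \cite{GK} and its sparse counterpart directly. The proof has four steps.
\begin{enumerate}
\item A labeling with $m$ errors gives a matrix of probabilities whose entrywise square root is at squared distance at least of order $nm$ from that of the true matrix, \emph{whatever block probabilities are attached to it}. Near and far labelings therefore need not be distinguished.
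\item This distance controls the expected square root of the likelihood ratio. Maximizing over the unknown parameters costs only a polynomial factor, since the maximizers are fractions with small denominators. Hence all the wrong labelings together have negligible likelihood.
\item By Jensen's inequality, the variational distribution gives them a vanishing mass. There are only $k!$ correct labelings, so its mode is correct. We need not determine which one it is, so symmetries play no role.
\item With correct labels, the estimator consists of sample means, and a variance computation bounds its error.
\end{enumerate}

The individual tools are known. Bounding likelihood ratios through the Hellinger affinity is classical \cite{LeCam}. In block models with one within-community and one between-community distribution, bounds of this kind are summed over labelings in \cite{ABH,JogLoh,KvW}; these are the closest precedents for our second step. The possible values of the empirical block means are counted in \cite{CWA}, and the related method of types is used for model selection in \cite{CLM}. The comparison of rows in the first step is adapted from the analysis of $k$-means in spectral clustering \cite{LeiRinaldo}. The third step evaluates the variational objective at point masses, as in \cite{BCCZ,GK}. It then uses a change of measure which is standard in variational Bayes theory \cite{ZhangGao,RaySzabo}; see also \cite{Nguyen}. Our contribution is to combine these tools so that no local analysis of the likelihood is needed.

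Section \ref{sec:model} describes the model and the maximum likelihood estimator. Section \ref{sec:var} defines the variational estimator and states the results. Appendix \ref{sec:proofs} contains the complete proofs, which use no result from the papers cited above.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, and $\cZ_{n,k}$ for the set of labelings $z:[n]\to[k]$. For $y,z\in\cZ_{n,k}$, let
\[
d(y,z)=\min_{\sigma}\big|\{i: y(i)\neq\sigma(z(i))\}\big|,
\]
where $\sigma$ ranges over the permutations of $[k]$. The function $d$ is symmetric, and $y\sim z$ means that $d(y,z)=0$. The letter $\alpha$ always denotes a probability vector on $[k]$, and $\pi_\alpha(z)=\prod_i\alpha_{z(i)}$ is the corresponding probability distribution on $\cZ_{n,k}$. The letter $\bQ$ denotes a symmetric $k\times k$ matrix with entries in $[0,1]$. The Frobenius norm is $\Vert\cdot\Vert_2$, and $\Vert\cdot\Vert_\infty$ is the largest absolute value of an entry. We set $0^0=1$.

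\section{Maximum likelihood in the block model with missing links}\label{sec:model}

\subsection{Network model and sampling scheme}

Fix an integer $k\geq2$ and a probability vector $\alpha^*$ with $\alpha_{\min}=\min_a\alpha^*_a>0$. The labels $z^*(1),\dots,z^*(n)$ are drawn independently from $\alpha^*$. Given the labels, the entries $(\bA_{ij})_{i<j}$ of the adjacency matrix are independent, with
\[
\bA_{ij}\sim\operatorname{Bernoulli}(\bTheta^*_{ij}),\qquad\text{where }\ \bTheta^*_{ij}=\bQ^*_{z^*(i)z^*(j)}\ \text{ for } i\neq j\ \text{ and }\ \bTheta^*_{ii}=0.
\]
The entry $\bA_{ij}$ is observed when $\bX_{ij}=1$. The variables $(\bX_{ij})_{i<j}$ are i.i.d.\ $\operatorname{Bernoulli}(p)$ and independent of $(z^*,\bA)$. Both $\bQ^*$ and $p\in(0,1]$ may depend on $n$.

\subsection{The conditional likelihood and its maximizer}

The likelihood of the observed entries given a labeling is
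\[
\ell(z,\bQ)=\prod_{i<j\,:\,\bX_{ij}=1}\bQ_{z(i)z(j)}^{\bA_{ij}}\big(1-\bQ_{z(i)z(j)}\big)^{1-\bA_{ij}}.
\]
The maximum likelihood estimator over a set $\cQ$ of matrices is
\begin{equation}\label{eq:mle}
(\widehat\bQ,\widehat z)\in\argmax_{\bQ\in\cQ,\ z\in\cZ_{n,k}}\ell(z,\bQ).
\end{equation}
For fixed $z$, the unconstrained maximum of $\ell(z,\cdot)$ is attained at the matrix $\overline\bQ(z)$ of block means. Its entry $(a,b)$ is the average of the observed $\bA_{ij}$ with $\{z(i),z(j)\}=\{a,b\}$, and we set it to $0$ if there are none.

\section{The variational approximation}\label{sec:var}

\subsection{Definition of the estimator}

Let $w(z;\alpha,\bQ)=\pi_\alpha(z)\ell(z,\bQ)$ be the complete likelihood. Its sum over $z$ is the marginal likelihood $l(\alpha,\bQ)$, and $w/l$ is the posterior distribution of the labels. Let $\cT$ be the set of $n$-tuples $\tau=(\tau^1,\dots,\tau^n)$ of probability vectors on $[k]$, and let $\PP_\tau(z)=\prod_i\tau^i_{z(i)}$. The variational objective $\log l-KL(\PP_\tau\,\Vert\,w/l)$ can be written as
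\begin{equation}\label{eq:J}
\cJ(\tau,\alpha,\bQ)=\sum_{z\,:\,\PP_\tau(z)>0}\PP_\tau(z)\log\frac{w(z;\alpha,\bQ)}{\PP_\tau(z)}.
\end{equation}
Given a set $\cP$ of pairs $(\alpha,\bQ)$, for instance a product $\cA\times\cQ$, define
\begin{equation}\label{eq:var}
\big(\widehat\tau,\widehat\alpha^{VAR},\widehat\bQ^{VAR}\big)\in\argmax_{\tau\in\cT,\ (\alpha,\bQ)\in\cP}\cJ(\tau,\alpha,\bQ),
\qquad
\widehat z^{VAR}(i)\in\argmax_{a\in[k]}\widehat\tau^{\,i}_a.
\end{equation}
The estimator of Gaucher and Klopp is
\[
\widehat\bTheta^{VAR}_{ij}=\overline\bQ(\widehat z^{VAR})_{\widehat z^{VAR}(i)\,\widehat z^{VAR}(j)}\ \text{ for } i\neq j,\qquad \widehat\bTheta^{VAR}_{ii}=0.
\]
As in \cite{GK}, the estimators in \eqref{eq:mle} and \eqref{eq:var} are global maximizers. The results hold for every choice of maximizers, and make no claim about the convergence of the EM algorithm.

\subsection{Convergence rates}

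We measure the separation between the communities by
\[
\delta=\min_{a\neq a'}\ \max_{b}\Big|\sqrt{\bQ^*_{ab}}-\sqrt{\bQ^*_{a'b}}\Big|.
\]
In the following theorem, the parameter sets may depend on $n$.

\begin{thm}\label{thm:main}
Suppose that $\bQ^*\in\cQ$, that $(\alpha^*,\bQ^*)\in\cP$, and that for all large $n$,
\begin{equation}\label{eq:signal}
\alpha_{\min}^2\,np\,\delta^2\geq320\,k^2\log n.
\end{equation}
Then $\PP\big(\widehat z^{VAR}\sim\widehat z\sim z^*\big)\to1$. Furthermore, for every sequence $t_n\to\infty$,
\[
\PP\left(\big\Vert\bTheta^*-\widehat\bTheta^{VAR}\big\Vert_2^2\leq\frac{t_n\Vert\bQ^*\Vert_\infty}{p}\right)\to1.
\]
\end{thm}

The main theorem of \cite{GK} is a special case. It concerns fixed parameters $(\alpha^*,\bQ^*)$ and $\cP=\cA\times\cQ$, with the following hypotheses.
\begin{enumerate}[label=A.\arabic*,leftmargin=1cm]
\item\label{a1} The vectors in $\cA$ have coordinates in $[c,1-c]$ for some $c>0$, and the matrices in $\cQ$ have entries in a compact subinterval of $(0,1)$.
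\item\label{a2} $\alpha^*$ is an interior point of $\cA$, and $\bQ^*$ is an interior point of $\cQ$.
\item\label{a3} No two coordinates of $\alpha^*\bQ^*$ are equal.
\end{enumerate}

\begin{thm}[Theorem 2 in \cite{GK}]\label{thm:dense}
Suppose that \ref{a1}--\ref{a3} hold and that $np/\log n\to\infty$. Then, with probability tending to one,
\[
\widehat z^{VAR}\sim\widehat z\qquad\text{and}\qquad
\big\Vert\bTheta^*-\widehat\bTheta^{VAR}\big\Vert_2^2\leq\frac{C_{\bQ^*}(k^2+n\log k)}{p}.
\]
One can take $C_{\bQ^*}=\Vert\bQ^*\Vert_\infty$.
\end{thm}

The result of \cite{GK} for sparse networks is another special case. We omit the normalization of $\bQ^0$ imposed there, which is not needed.

\begin{thm}[Theorem 3 in \cite{GK}]\label{thm:sparse}
Let $p=1$ and $\bQ^*=\rho_n\bQ^0$, where $\bQ^0$ is a fixed nonnegative matrix with distinct columns and $n\rho_n/\log n\to\infty$. Suppose that the parameter sets contain the true parameters. Then, with probability tending to one,
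\[
\widehat z^{VAR}\sim\widehat z\qquad\text{and}\qquad
\big\Vert\bTheta^*-\widehat\bTheta^{VAR}\big\Vert_2^2\leq C_{\bQ^0}\,\rho_n(k^2+n\log k).
\]
One can take $C_{\bQ^0}=\Vert\bQ^0\Vert_\infty$.
\end{thm}

Theorem \ref{thm:main} also covers networks that are both sparse and partially observed, as soon as $np\rho_n$ exceeds a large enough constant times $\log n$. It needs no compactness or interior point assumption. It applies to symmetric models, such as the balanced assortative and disassortative models simulated in \cite{GK}, which do not satisfy \ref{a3}.

Since $t_n$ may diverge arbitrarily slowly, the error bound of Theorem \ref{thm:main} is smaller than the minimax rate. This does not contradict the lower bounds of \cite{GLZ,KTV,GLMZ}, which are taken over classes containing poorly separated communities.

\section{Conclusion}

The theorems of Gaucher and Klopp follow from one estimate: the total likelihood of the wrong labelings is negligible, even when each is given its own best parameters. Taking square roots reduces this estimate to a deterministic inequality and a geometric series. The constant in \eqref{eq:signal} is not sharp, and the exact recovery thresholds of \cite{CL,LWY} require finer arguments.

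\begin{thebibliography}{99}

\bibitem{ABH} E.~Abbe, A.~S. Bandeira and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Transactions on Information Theory}, 62, 2016.

\bibitem{BickelChen} P.~J. Bickel and A.~Chen. A nonparametric view of network models and Newman--Girvan and other modularities. \emph{Proceedings of the National Academy of Sciences}, 106, 2009.

\bibitem{BCCZ} P.~Bickel, D.~Choi, X.~Chang and H.~Zhang. Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. \emph{Annals of Statistics}, 41, 2013.

\bibitem{Celisse} A.~Celisse, J.-J. Daudin and L.~Pierre. Consistency of maximum-likelihood and variational estimators in the stochastic block model. \emph{Electronic Journal of Statistics}, 6, 2012.

\bibitem{CL} A.~Cerqueira and F.~Leonardi. Optimal recovery by maximum and integrated conditional likelihood in the general stochastic block model. arXiv:2311.10153.

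\bibitem{CLM} A.~Cerqueira, F.~Leonardi and C.~Matias. Sharp penalization for stochastic block model order estimation. arXiv:2612.10641, 2026.

\bibitem{CWA} D.~S. Choi, P.~J. Wolfe and E.~M. Airoldi. Stochastic blockmodels with a growing number of classes. \emph{Biometrika}, 99, 2012.

\bibitem{GLMZ} C.~Gao, Y.~Lu, Z.~Ma and H.~H. Zhou. Optimal estimation and completion of matrices with biclustering structures. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{GLZ} C.~Gao, Y.~Lu and H.~H. Zhou. Rate-optimal graphon estimation. \emph{Annals of Statistics}, 43, 2015.

\bibitem{GKmle} S.~Gaucher and O.~Klopp. Maximum likelihood estimation of sparse networks with missing observations. \emph{Journal of Statistical Planning and Inference}, 215, 2021.

\bibitem{GK} S.~Gaucher and O.~Klopp. Optimality of variational inference for stochastic block model with missing links. arXiv:2111.03305, 2021.

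\bibitem{JogLoh} V.~Jog and P.-L. Loh. Information-theoretic bounds for exact recovery in weighted stochastic block models using the R\'enyi divergence. arXiv:1509.06418, 2015.

\bibitem{KvW} B.~J.~K. Kleijn and J.~van Waaij. Confidence sets in a sparse stochastic block model with two communities of unknown sizes. arXiv:2108.07078, 2021.

\bibitem{KTV} O.~Klopp, A.~B. Tsybakov and N.~Verzelen. Oracle inequalities for network models and sparse graphon estimation. \emph{Annals of Statistics}, 45, 2017.

\bibitem{LeCam} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1, 1973.

\bibitem{LeiRinaldo} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics}, 43, 2015.

\bibitem{LWY} B.~Liu, J.~Wang and M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376, 2026.

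\bibitem{MT} M.~Mariadassou and T.~Tabouy. Consistency and asymptotic normality of stochastic block models estimators from sampled data. \emph{Electronic Journal of Statistics}, 14, 2020. arXiv:1903.12488.

\bibitem{Nguyen} H.~D. Nguyen, J.~Westerhout, T.~Guilmeau and J.~Arbel. Consistency of variational approximations under bounded Kullback--Leibler divergence. arXiv:2606.13230, 2026.

\bibitem{RaySzabo} K.~Ray and B.~Szab\'o. Variational Bayes for high-dimensional linear regression with sparse priors. \emph{Journal of the American Statistical Association}, 117, 2022.

\bibitem{Tabouy} T.~Tabouy, P.~Barbillon and J.~Chiquet. Variational inference for stochastic block models from sampled data. \emph{Journal of the American Statistical Association}, 115, 2020.

\bibitem{ZhangGao} F.~Zhang and C.~Gao. Convergence rates of variational posterior distributions. \emph{Annals of Statistics}, 48, 2020.

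\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Throughout the proof, $n$ is large. Let $s=\alpha_{\min}n/2$, and let $\Omega$ be the event that every community of $z^*$ has at least $s+1$ nodes. By the law of large numbers, $\PP(\Omega)\to1$. We state the four steps as equations, deduce the theorem, and then prove each equation.

The first step is deterministic. On $\Omega$, for every $z$ and every $\bQ$,
\begin{equation}\label{eq:sep}
H(z,\bQ):=\sum_{i\neq j}\Big(\sqrt{\bQ_{z(i)z(j)}}-\sqrt{\bTheta^*_{ij}}\Big)^2\ \geq\ \frac{s^2\delta^2}{4n}\,d(z^*,z).
\end{equation}
Let $B=\{z:z\not\sim z^*\}$ be the set of wrong labelings. Write $\ell^*=\ell(z^*,\bQ^*)$ and $w^*=w(z^*;\alpha^*,\bQ^*)$, which are almost surely positive, and define
\[
S_\ell=\sum_{z\in B}\max_{\bQ}\frac{\ell(z,\bQ)}{\ell^*},\qquad
S_w=\sum_{z\in B}\max_{\alpha,\bQ}\frac{w(z;\alpha,\bQ)}{w^*},
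\]
where the maxima are unconstrained. The second step deduces from \eqref{eq:sep} that
\begin{equation}\label{eq:small}
\PP\big(S_\ell\leq1/n\ \text{ and }\ S_w\leq1/n\big)\to1.
\end{equation}
The third step is again deterministic:
\begin{equation}\label{eq:round}
S_w\leq1/n\quad\Longrightarrow\quad\widehat z^{VAR}\sim z^*.
\end{equation}
Finally, let $\overline\bTheta$ be defined like $\widehat\bTheta^{VAR}$, with $z^*$ in place of $\widehat z^{VAR}$. The fourth step is
\begin{equation}\label{eq:oracle}
\EE\big\Vert\bTheta^*-\overline\bTheta\big\Vert_2^2\leq\frac{4k^2\Vert\bQ^*\Vert_\infty}{p}.
\end{equation}

Since $\bQ^*\in\cQ$, we have $\ell(\widehat z,\widehat\bQ)\geq\ell^*$, so $\widehat z\in B$ would force $S_\ell\geq1$. Equations \eqref{eq:small} and \eqref{eq:round} therefore give $\widehat z^{VAR}\sim\widehat z\sim z^*$ with probability tending to one. On this event $\widehat\bTheta^{VAR}=\overline\bTheta$, because renaming the communities does not change the block averages. By \eqref{eq:oracle} and Markov's inequality, $\Vert\bTheta^*-\overline\bTheta\Vert_2^2$ exceeds $t_n\Vert\bQ^*\Vert_\infty/p$ with probability at most $4k^2/t_n\to0$. The theorem follows.

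\proofof{eq:sep}

Put $e_{ij}=\sqrt{\bQ_{z(i)z(j)}}-\sqrt{\bTheta^*_{ij}}$, and let
\[
W=\Big\{i:\ \sum_{j\neq i}e_{ij}^2\geq s\delta^2/4\Big\}.
\]
It suffices to show that $|W|\geq s\,d(z^*,z)/n$.

Consider two nodes $i,i'$ with $z(i)=z(i')$ whose true labels $a,a'$ differ. Choose $b$ such that $\big|\sqrt{\bQ^*_{ab}}-\sqrt{\bQ^*_{a'b}}\big|\geq\delta$. The true community $b$ contains at most one of $i,i'$, and hence at least $s$ other nodes $j$. For each such $j$, the terms involving $\bQ$ cancel in $e_{ij}-e_{i'j}$, so
\[
e_{ij}^2+e_{i'j}^2\geq\tfrac12(e_{ij}-e_{i'j})^2\geq\delta^2/2.
\]
Summing over these $j$ shows that $i\in W$ or $i'\in W$.

Thus, outside $W$, the label $z(i)$ determines $z^*(i)$: there is a map $\sigma:[k]\to[k]$ with $z^*(i)=\sigma(z(i))$ for all $i\notin W$. If $|W|\leq s$, every true community has a node outside $W$. Then $\sigma$ is onto, hence a permutation, and $|W|\geq d(z^*,z)\geq s\,d(z^*,z)/n$. If $|W|>s$, the required bound holds because $d(z^*,z)\leq n$.

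\proofof{eq:small}

Fix $z$ and $\bQ$. Given $z^*$, the ratio $\ell(z,\bQ)/\ell^*$ is a product of independent factors indexed by the pairs $i<j$. With $u=\bQ_{z(i)z(j)}$ and $v=\bTheta^*_{ij}$, the square root of the factor $(i,j)$ has expectation
\[
1-p+p\Big(\sqrt{uv}+\sqrt{(1-u)(1-v)}\Big)\leq1-\frac p2\big(\sqrt u-\sqrt v\big)^2,
\]
where we used $\sqrt{(1-u)(1-v)}\leq1-(u+v)/2$. We multiply these bounds and apply $1-x\leq e^{-x}$, then \eqref{eq:sep} and \eqref{eq:signal}. On $\Omega$, this gives
\begin{equation}\label{eq:affinity}
\EE\left[\sqrt{\frac{\ell(z,\bQ)}{\ell^*}}\ \middle|\ z^*\right]
\leq e^{-pH(z,\bQ)/4}
\leq\exp\left(-\frac{\alpha_{\min}^2np\,\delta^2}{64}\,d(z^*,z)\right)
\leq n^{-5k^2d(z^*,z)}.
\end{equation}

Let $K(y,z)=n^{-5k^2d(y,z)}$ if $y\not\sim z$, and $K(y,z)=0$ otherwise. A labeling at distance $m$ from $y$ is obtained by permuting the labels of $y$ and then relabeling $m$ nodes, so there are at most $k!\,(nk)^m$ of them. Every row sum and every column sum of the symmetric matrix $K$ is therefore at most
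\[
\eta:=k!\sum_{m\geq1}\big(k\,n^{1-5k^2}\big)^m=O\big(n^{1-5k^2}\big).
\]

For each $z$, the maxima in $S_\ell$ and $S_w$ are attained at the block means $\bQ=\overline\bQ(z)$ and the empirical proportions $\alpha_a=|z^{-1}(a)|/n$. Each block mean is a ratio of two integers in $\{0,\dots,n^2-1\}$, and each proportion takes one of $n+1$ values. So all these maximizers $(\alpha,\bQ)$ lie in one deterministic set $\cG$ of parameters, and since $k\geq2$,
\[
|\cG|\leq(n+1)^k\,(n^4)^{k(k+1)/2}\leq n^{2k^2+4k}\leq n^{4k^2}.
\]

We bound each maximum by the sum over $\cG$ and use $\sqrt{\sum x_r}\leq\sum\sqrt{x_r}$. We then condition on the event $z^*=y$, which has probability $\pi_{\alpha^*}(y)$, and apply \eqref{eq:affinity}:
\begin{align*}
\EE\big[\mathbf 1_\Omega\sqrt{S_\ell}\big]
&\leq\sum_{(\alpha,\bQ)\in\cG}\ \sum_{y,z}\pi_{\alpha^*}(y)\,K(y,z)\leq|\cG|\,\eta,\\
\EE\big[\mathbf 1_\Omega\sqrt{S_w}\big]
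&\leq\sum_{(\alpha,\bQ)\in\cG}\ \sum_{y,z}\sqrt{\pi_{\alpha^*}(y)\,\pi_\alpha(z)}\;K(y,z)\\
&\leq\sum_{(\alpha,\bQ)\in\cG}\ \sum_{y,z}\frac{\pi_{\alpha^*}(y)+\pi_\alpha(z)}{2}\,K(y,z)\leq|\cG|\,\eta.
\end{align*}
The final bounds hold because $\pi_{\alpha^*}$ and $\pi_\alpha$ are probability distributions. Now $|\cG|\,\eta=O(n^{1-k^2})=O(n^{-3})$. By Markov's inequality, each of $S_\ell$ and $S_w$ exceeds $1/n$ with probability at most $\PP(\Omega^c)+\sqrt n\,|\cG|\,\eta$, which tends to zero.

\proofof{eq:round}

Write $q=\PP_{\widehat\tau}$ and $\widehat w(z)=w(z;\widehat\alpha^{VAR},\widehat\bQ^{VAR})$, and let $J$ be the maximal value of $\cJ$ in \eqref{eq:var}. When $\PP_\tau$ is the point mass at $z$, the objective \eqref{eq:J} equals $\log w(z;\alpha,\bQ)$. Since the true and the fitted parameters both belong to $\cP$, it follows that
\[
w^*\leq e^J\qquad\text{and}\qquad\widehat w(z)\leq e^J\ \text{ for every } z.
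\]
In particular, $J$ is finite. At most $k!$ labelings lie outside $B$. If $S_w\leq1/n$, Jensen's inequality therefore gives
\begin{align*}
J+q(B)\log n
&=\sum_{z\,:\,q(z)>0}q(z)\log\frac{n^{\mathbf 1_B(z)}\,\widehat w(z)}{q(z)}
\leq\log\Big(\sum_{z\notin B}\widehat w(z)+n\sum_{z\in B}\widehat w(z)\Big)\\
&\leq\log\big(k!\,e^J+nS_w\,w^*\big)\leq J+\log(k!+1).
\end{align*}
Hence $q(B)\leq\log(k!+1)/\log n$, which is less than $1/(k!+1)$ for large $n$.

Since $q$ is a product measure, $\widehat z^{VAR}$ maximizes $q(z)$. If $\widehat z^{VAR}$ belonged to $B$, each labeling outside $B$ would have mass at most $q(\widehat z^{VAR})\leq q(B)$. This would give $1\leq(k!+1)\,q(B)$, a contradiction.

\proofof{eq:oracle}

Condition on $z^*$ and fix $a\leq b$. Let $N$ be the number of pairs $i<j$ with $\{z^*(i),z^*(j)\}=\{a,b\}$, and let $M\sim\operatorname{Binomial}(N,p)$ be the number of these pairs that are observed. Then
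\[
\EE\Big[\big(\overline\bQ(z^*)_{ab}-\bQ^*_{ab}\big)^2\ \Big|\ z^*,\bX\Big]\leq\frac{2\bQ^*_{ab}}{M+1},
\]
because the left side equals $\bQ^*_{ab}(1-\bQ^*_{ab})/M$ if $M\geq1$, and $(\bQ^*_{ab})^2$ if $M=0$. The identity $\frac1{m+1}\binom Nm=\frac1{N+1}\binom{N+1}{m+1}$ gives
\[
\EE\Big[\frac1{M+1}\ \Big|\ z^*\Big]=\frac{1-(1-p)^{N+1}}{(N+1)p}\leq\frac1{(N+1)p}.
\]
These pairs account for $2N$ entries of $\bTheta^*-\overline\bTheta$, so they contribute at most $4\bQ^*_{ab}/p$ to its expected squared norm. Summing over $a\leq b$ proves \eqref{eq:oracle}, and completes the proof of Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorems \ref{thm:dense} and \ref{thm:sparse}}

In Theorem \ref{thm:dense}, Assumptions \ref{a1} and \ref{a2} imply that $2\leq k\leq1/c$, that $\alpha_{\min}\geq c$, and that the parameter sets contain the true parameters. Two equal columns of $\bQ^*$ would give two equal coordinates of $\alpha^*\bQ^*$. By \ref{a3} and the symmetry of $\bQ^*$, the separation $\delta$ is thus a positive constant, and \eqref{eq:signal} follows from $np/\log n\to\infty$.

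In Theorem \ref{thm:sparse}, $\delta^2$ is a positive constant times $\rho_n$, so \eqref{eq:signal} follows from $n\rho_n/\log n\to\infty$. Moreover, $\Vert\bQ^*\Vert_\infty=\rho_n\Vert\bQ^0\Vert_\infty$.

In both cases, the result is Theorem \ref{thm:main} with $t_n=k^2+n\log k$. \qed

\end{document}
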